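\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\su}{\bar\sigma}
\newcommand{\sd}{\underline{\sigma}}
\newcommand{\Ao}{A_{\mathrm o}}
\newcommand{\Bo}{B_{\mathrm o}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Adapting Disturbance Attenuation to the Realized Energy\\
in Data-Driven Constrained Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\Hinf$ predictive control of a constrained linear system that is
known through noisy data. For disturbances of energy at most $\su$, the
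moving-horizon scheme of Li, Kolmanovsky and Chen guarantees an attenuation
level set by $\su$, however small the disturbance turns out to be. Assuming
only the bound $\su$ and feasibility of their initial problem, we keep
recursive feasibility, constraint satisfaction, convergence and their gain
bound, and we add a guarantee in terms of the realized energy. Without any
online forecast, the controller comes within a factor $1+\epsilon$ of the
design that is told this energy, floored at $\sd$ and inflated by
$O_\epsilon(\log^2(\su/\sd))$, whenever the inflated value is at most $\su$.
For a system starting at rest, with $\su\ge4\sd$, feasible inflated designs and
a constant factor allowed in the gain, we show that the threshold for the
inflation is exactly $(2+\ln(\su/4\sd))^2$. The lower bound is a worst case
over systems and covers all causal controllers. A fixed-gain version handles
persistent disturbances.
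\end{abstract}

\section{Introduction}\label{sec:1}

Hard constraints limit how well a controller can reject disturbances. A high
gain attenuates a small disturbance well, but violates the constraints when a
large one arrives. The achievable $\Hinf$ level is therefore a nondecreasing
function $\Gamma(\sigma)$ of the disturbance energy $\sigma$ that has to be
tolerated. Moving-horizon $\Hinf$ control \cite{chen2006} manages this
trade-off by recomputing the gain online.

Li, Kolmanovsky and Chen \cite{lkc} carried this idea over to unknown systems,
using the matrix S-lemma of \cite{waarde}. Their main result
\cite[Theorem~2]{lkc} gives recursive feasibility, convergence, constraint
satisfaction and an $\ell_2$-gain bound. It assumes a supply of correct
forecasts $\sigma_t$ of the remaining energy that obey
$\sigma_{t+1}\le\sigma_t-\|w(t)\|^2$, where the disturbance $w$ is not
measured. The gain it guarantees is the level of the initial design, and no
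later design can do better than the current forecast allows. If the forecast is
a million times too large, the controller remains tuned to a disturbance that
never comes. We ask how much of the benefit of an accurate forecast can be had
without one.

Several lines of work bear on this question. The scheme of \cite{lkc} is
extended in \cite{wu} to more general disturbance channels, using disturbance
data and a given energy bound. Data-driven min-max model predictive control
(MPC) treats pointwise bounded noise \cite{xie} and integral quadratic
constraints \cite{xie2026}, and minimizes a bound on a quadratic cost. The
regulator of \cite{mannini} is minimax optimal for a known model and a known
energy budget. For known models with bounded inputs, scheduling among $\Hinf$
controllers is a classical way to use higher gains for smaller signals
\cite{teel,kose,kia}. Closest to our construction are interpolation in MPC
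\cite{bacic}, which splits the state among several gains, and the blended
controllers of Yu and Ho \cite{yuho}, which split the reconstructed disturbance
by amplitude and share the constraints among the parts. We take the idea of
splitting from these two works. To our knowledge, none of the works above
compares one controller with the informed design at all energies at once, or
proves a lower bound for such a comparison.

This paper gives both. We assume an overall energy bound $\su$, which may be
very loose, and choose a floor $\sd$ below which energies are not
distinguished. The contributions are:
\begin{enumerate}
\item Under the initial feasibility assumption of \cite{lkc}, and with no
online forecast, we retain recursive feasibility, constraint satisfaction,
convergence and the gain bound of \cite{lkc}. In addition, a disturbance of
energy $E$ is attenuated at the level
$(1+\epsilon)\Gamma(c\max\{E,\sd\})$ whenever $c\max\{E,\sd\}\le\su$, where
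$c=O_\epsilon(\log^2(\su/\sd))$ (Theorem~\ref{thm:2}). For a system at rest,
the guarantee of \cite{lkc} corresponds to $c=\su/\sd$.
\item Let $\su\ge4\sd$ and $L=2+\ln(\su/4\sd)$. For every $c>L^2$ with
$\Gamma(c\su/2)<\infty$, the level $\frac\pi2\Gamma(c\max\{E,\sd\})$ is attained
from rest (Theorem~\ref{thm:2}). For $c<L^2$, and any constant in place of
$\pi/2$, there is a system on which every causal controller fails. The same
question is settled for general inflation profiles, up to a boundary case, by
one integral (Theorem~\ref{thm:3}).
\item With the same inflation, and provided the discounted designs are
feasible, we treat persistent disturbances, which were left open in
\cite[Remark~2]{lkc}. The level charged at each time depends only on the
discounted recent energy, so it recovers after each burst
(Theorem~\ref{thm:1}).
\end{enumerate}

Section~\ref{sec:2} states the problem and the basic design.
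Section~\ref{sec:3} treats fixed gains, and Section~\ref{sec:4} presents the
moving-horizon controller and the main theorem. Section~\ref{sec:5} proves the
lower bound, Section~\ref{sec:6} works out an example, and Section~\ref{sec:7}
concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\succ$ and $\succeq$ for the
matrix orders, and $\one$ for an indicator. Inequalities between vectors are
entrywise. For a signal $y$ and a scalar function $k$ we put
\[
\|y\|_t=\Big(\sum_{i=0}^t\|y(i)\|^2\Big)^{1/2},\qquad
|k|_E=\Big(\int_0^Ek(e)^2\,de\Big)^{1/2}.
\]
A ``solution'' of an optimization problem is any feasible point.

\section{Problem Statement and Preliminaries}\label{sec:2}

The setting is that of \cite{lkc}. The system is
\begin{equation}\label{eq:sys}
x(t+1)=\Ao x(t)+\Bo u(t)+w(t),\qquad y_1=C_1x+D_1u,\qquad y_2=C_2x+D_2u,
\end{equation}
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and unmeasured
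disturbance $w$. We want to attenuate the effect of $w$ on $y_1$ subject to
\begin{equation}\label{eq:con}
y_2(t)\le y_{\max}\quad\text{for all }t\ge0,
\end{equation}
where $y_{\max}\ge0$. For $0<\rho\le1$, the discounted and the total realized
energies are
\[
E_\rho(t)=\sum_{i=0}^t\rho^{t-i}\|w(i)\|^2,\qquad E(t)=E_1(t)=\|w\|_t^2 .
\]
The pair $(\Ao,\Bo)$ is unknown. We have data matrices $X^+,X,U$ with
$X^+=\Ao X+\Bo U+W$.

\begin{assumption}\label{as:1}
The unknown matrix $W$ satisfies $[I\ \,W]\,\Phi\,[I\ \,W]^\top\succeq0$ for a
known symmetric matrix $\Phi$ whose lower right block satisfies
$\Phi_{22}\prec0$.
\end{assumption}

The true pair then lies in
\[
\Sigma=\{(A,B):[I\ \,A\ \,B]\,\Xi\,[I\ \,A\ \,B]^\top\succeq0\},\qquad
\Xi=\begin{bmatrix}I&X^+\\0&-X\\0&-U\end{bmatrix}\Phi
\begin{bmatrix}I&X^+\\0&-X\\0&-U\end{bmatrix}^\top .
\]
Given a state $x$, an energy budget $\sigma\ge0$ and a share $\lambda>0$ of the
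constraints, the problem $\PP(x,\sigma,\lambda)$ is to maximize $\eta$ over
$\eta,\beta,\nu>0$, $\alpha\ge0$, $Q\succ0$ and $Y$, subject to
\begin{subequations}\label{eq:P}
\begin{align}
&R:=\rho Q-(C_1Q+D_1Y)^\top(C_1Q+D_1Y)-\mu Q^2\succ0,\label{eq:Pa}\\
&\diag\Big(Q-(\eta+\beta)I,\;
-\begin{bmatrix}Q\\Y\end{bmatrix}R^{-1}\begin{bmatrix}Q\\Y\end{bmatrix}^\top\Big)
\succeq\alpha\,\Xi,\label{eq:Pb}\\
&\begin{bmatrix}Q&0\\0&\eta\end{bmatrix}\succeq
\nu\begin{bmatrix}x\\\sqrt\sigma\end{bmatrix}
\begin{bmatrix}x\\\sqrt\sigma\end{bmatrix}^\top,\label{eq:Pc}\\
&\begin{bmatrix}\nu\lambda^2y_{\max,l}^2&C_{2l}Q+D_{2l}Y\\
(C_{2l}Q+D_{2l}Y)^\top&Q\end{bmatrix}\succeq0
\quad\text{for every row }l.\label{eq:Pd}
\end{align}
\end{subequations}
Unless stated otherwise, the discount is $\rho=1$ and the margin is $\mu=0$.
With a solution we associate $P=Q^{-1}$, the gain $K=YP$ and the \emph{level}
$\gamma=\eta^{-1/2}$. Condition \eqref{eq:Pc} is equivalent to
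\begin{equation}\label{eq:budget}
\nu\,(x^\top Px+\gamma^2\sigma)\le1 .
\end{equation}
Schur complements turn \eqref{eq:Pa}--\eqref{eq:Pb} into linear matrix
inequalities, so the problem is convex. With $\nu=1/r_0$ held fixed,
$\PP(x(0),\sigma_0,1)$ is the design problem (20) of \cite{lkc}. The form
\eqref{eq:Pc} shows that the tuning parameter $r_0$ can be optimized as well,
without the branching suggested in \cite[Remark~3]{lkc}.

Our benchmark is the level reached from rest when the energy $s$ is known in
advance. Since the optimum need not be attained, we fix an arbitrary tolerance
$\tau>0$ and define
\[
\Gamma_\rho(s)=\tau+\inf\{\gamma:\ \PP(0,s,1)\text{ with discount $\rho$ has a
solution of level }\gamma\},\qquad\Gamma=\Gamma_1 .
\]
This function is nondecreasing, with $\inf\emptyset=\infty$. Wherever it is
finite, there is a solution of level at most $\Gamma_\rho(s)$.

Parts (i) and (ii) of the next lemma adapt arguments of \cite{waarde,lkc}.

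\begin{lemma}\label{lem:1}
A solution of $\PP(x,\sigma,\lambda)$ has the following properties:
\begin{enumerate}
\item[(i)] For all $(A,B)\in\Sigma$ and $\xi,d\in\mathbb R^n$, the vector
$\xi^+=(A+BK)\xi+d$ satisfies
\begin{equation}\label{eq:diss}
(\xi^+)^\top P\xi^+\le\rho\,\xi^\top P\xi-\|(C_1+D_1K)\xi\|^2-\mu\|\xi\|^2
+\gamma^2\|d\|^2 .
\end{equation}
\item[(ii)] $(C_2+D_2K)\xi\le\lambda\sqrt{\nu\,\xi^\top P\xi}\;y_{\max}$ for all
$\xi$.
\item[(iii)] If $\rho$ is decreased and $\mu$ is increased by small enough
amounts, it remains a solution after a change of $\alpha$ and $\beta$ only.
\item[(iv)] If $\sigma'\le(\lambda'/\lambda)^2\sigma$, it solves
$\PP(0,\sigma',\lambda')$ after a change of $\nu$ only.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=AQ+BY$. Multiplying \eqref{eq:Pb} by $[I\ \,A\ \,B]$ and its transpose
gives $Q\succeq GR^{-1}G^\top+\eta I=TT^\top$, where
$T=[GR^{-1/2}\ \ \sqrt\eta\,I]$. Hence $T^\top PT\preceq I$. The vector $\xi^+$
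is the image under $T$ of $(R^{1/2}P\xi,\gamma d)$, so
$(\xi^+)^\top P\xi^+\le\xi^\top PRP\xi+\gamma^2\|d\|^2$. This is
\eqref{eq:diss}.

By \eqref{eq:Pd},
$(C_{2l}+D_{2l}K)Q(C_{2l}+D_{2l}K)^\top\le\nu\lambda^2y_{\max,l}^2$, and (ii)
follows from the Cauchy--Schwarz inequality.

For (iii), take $\delta>0$ with $\delta Q\preceq(\beta/2)I$. After a small
enough change of $\rho$ and $\mu$, the new matrix $R'$ satisfies
$R'\succeq R/(1+\delta)$. Multiplying \eqref{eq:Pb} by $1+\delta$ then shows
that it holds with $R'$, $(1+\delta)\alpha$ and $\beta/2$. For (iv), replace
$\nu$ by $(\lambda/\lambda')^2\nu$ and use \eqref{eq:budget}.
\end{proof}

Since the model is unknown, $w(t)$ cannot be recovered from the states. We use
the smallest disturbance that explains the last transition instead. Selecting a
model that explains the observations is a familiar device in robust adaptive
control; see, e.g., \cite{ho}.

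\begin{lemma}\label{lem:2}
Under Assumption~\ref{as:1}, the minimum of $\|x(t+1)-Ax(t)-Bu(t)\|$ over
$\Sigma$ is attained at some $(A_t,B_t)$. The residual
$\hat w(t)=x(t+1)-A_tx(t)-B_tu(t)$ satisfies $\|\hat w(t)\|\le\|w(t)\|$.
\end{lemma}

\begin{proof}
Let $Z=-\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]\Phi_{22}
\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]^\top\succeq0$. Its range
is that of $\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]$, which
contains the columns of the lower left block of $\Xi$. Completing the square
describes $\Sigma$ as the set of $\Theta=[A\ \,B]$ with
$(\Theta-\Theta_c)Z(\Theta-\Theta_c)^\top\preceq Z_c$, for some $\Theta_c$ and
$Z_c$. Thus $\Sigma$ is the sum of a compact convex set and a subspace. The
same is true of its image under a linear map, so that image is closed and the
minimum is attained. The inequality holds because $(\Ao,\Bo)\in\Sigma$.
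\end{proof}

Our controllers keep $N$ internal states, called components. After measuring
$x(t+1)$, they solve the convex problem of Lemma~\ref{lem:2} and update
\begin{equation}\label{eq:comp}
x_j(t+1)=A_tx_j(t)+B_tu_j(t)+w_j(t),\qquad\text{where}\quad
u=\sum_ju_j,\quad\hat w=\sum_jw_j .
\end{equation}
If $\sum_jx_j(0)=x(0)$, then $\sum_jx_j(t)=x(t)$ for all $t$ by induction. So
$y_1$ and $y_2$ are the sums of the component outputs
$y_{1,j}=C_1x_j+D_1u_j$ and $y_{2,j}=C_2x_j+D_2u_j$. The pair $(A_t,B_t)$ may
vary arbitrarily with time, because \eqref{eq:diss} holds on all of $\Sigma$.
What has to be designed is the rule that divides $\hat w$.

\section{Constrained $\Hinf$ Control}\label{sec:3}

We first use fixed gains. Let $0<4\sd\le\su$ and put
\[
a=2\sd,\qquad b=\su/2,\qquad L=2+\ln(b/a),\qquad h(e)=\min\{\max\{e,a\},b\}.
\]
For $0<v<b$ and $e\ge0$, define
\[
\chi_v(e)=\frac{\one\{v<h(e)\}}{h(e)},\qquad
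g(v)=\begin{cases}\sd,&v<a,\\ v,&v\ge a.\end{cases}
\]
When the observed energy is $e$, the next residual will be spread uniformly
over the scales $v<h(e)$. Direct integration gives
\begin{equation}\label{eq:id}
\int_0^b\chi_v(e)\,dv=1,\qquad|\chi_v|_{\su}^2=\frac1{g(v)},\qquad
\int_0^{\su}\frac{de}{h(e)}=\int_0^b\frac{dv}{g(v)}=L .
\end{equation}

To obtain finitely many gains, choose $c>L^2$ and let $q=c/L^2$ and
$N=1+\lceil\log_q(b/a)\rceil$. Put $I_1=(0,a)$ and $s_1=c\sd$. For
$2\le j\le N$, put $I_j=[aq^{j-2},aq^{j-1})\cap(0,b)$ and $s_j=caq^{j-2}$. The
functions
\begin{equation}\label{eq:k}
k_j(e)=\int_{I_j}\chi_v(e)\,dv
\end{equation}
are nonnegative and sum to one. We have $s_1\le\dots\le s_N\le c\su/2$, and for
$v\in I_j$,
\begin{equation}\label{eq:s}
s_j\ge L^2g(v),\qquad\text{and}\qquad s_j\le c\max\{e,\sd\}\ \text{ if }v<h(e).
\end{equation}
For each $j$, take a solution of $\PP(0,s_j,1)$ with discount $\rho$ and level
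$\gamma_j\le\Gamma_\rho(s_j)$, and denote its parameters by $K_j,P_j,\nu_j$.
The controller is \eqref{eq:comp} with $x_j(0)=0$, $e_0=0$ and
\begin{equation}\label{eq:fixed}
u_j(t)=K_jx_j(t),\qquad e_{t+1}=\rho e_t+\|\hat w(t)\|^2,\qquad
w_j(t)=k_j(e_{t+1})\hat w(t).
\end{equation}

\begin{theorem}\label{thm:1}
Let $0<\rho\le1$, $0<4\sd\le\su$ and $c>L^2$. Suppose
\begin{enumerate}
\item[(a)] Assumption~\ref{as:1} holds and $x(0)=0$;
\item[(b)] $E_\rho(t)\le\su$ for all $t$;
\item[(c)] $\Gamma_\rho(s_N)<\infty$, which is the case if
$\Gamma_\rho(c\su/2)<\infty$.
\end{enumerate}
Then the controller \eqref{eq:comp}, \eqref{eq:fixed} has the following
properties:
\begin{enumerate}
\item[(i)] $\|x(t+1)\|^2\le CE_{\rho'}(t)$ for some $C$ and $\rho'<1$ that do
not depend on $w$. In particular, $x(t)\to0$ if $w(t)\to0$.
\item[(ii)] The constraints \eqref{eq:con} hold.
\item[(iii)] With
$\gamma(i)=\Gamma_\rho\big(\min\{c\max\{E_\rho(i),\sd\},\,s_N\}\big)$, we have
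\begin{equation}\label{eq:pers}
\sum_{i=0}^t\|y_1(i)\|^2\le8\sum_{i=0}^t\gamma(i)^2\|w(i)\|^2
\quad\text{for all }t.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:1}(iii), all $N$ designs satisfy \eqref{eq:diss} with a
common discount $\rho'<1$. Since $\|w_j\|\le\|w\|$, this gives
$x_j(t+1)^\top P_jx_j(t+1)\le\gamma_j^2E_{\rho'}(t)$, and (i) follows.

For the other parts we refine the components. For $v\in I_j$, let $\xi_v(0)=0$,
$f_v(0)=0$ and
\begin{align*}
\xi_v(t+1)&=(A_t+B_tK_j)\xi_v(t)+\chi_v(e_{t+1})\hat w(t),\\
f_v(t+1)&=\rho f_v(t)+\chi_v(e_{t+1})^2\|\hat w(t)\|^2 .
\end{align*}
By linearity, $x_j=\int_{I_j}\xi_v\,dv$. Put $V_v=\xi_v^\top P_j\xi_v$. Then
$V_v\le\gamma_j^2f_v$ by \eqref{eq:diss}. Also, Lemma~\ref{lem:2} gives
$e_{t+1}\le E_\rho(t)\le\su$.

Let $\psi\ge0$ be nonincreasing, and let $f(0)=0$ and
$f(t+1)\le\rho f(t)+\psi(e_{t+1})\|\hat w(t)\|^2$. Then
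$f(t)\le\int_0^{e_t}\psi$ by induction, because
$\rho\int_0^{e_t}\psi\le\int_0^{\rho e_t}\psi$ and
$\psi(e_{t+1})\|\hat w(t)\|^2\le\int_{\rho e_t}^{e_{t+1}}\psi$. We apply this to
$\int_0^bf_v\,dv$ with $\psi=1/h$, and to $f_v$ with $\psi=\max\{v,h\}^{-2}$.
The integral of the latter over $[0,\su]$ is $2/\max\{v,a\}$. Hence
\begin{equation}\label{eq:f}
\int_0^bf_v(t)\,dv\le L,\qquad f_v(t)\le\frac2v .
\end{equation}
By \eqref{eq:budget} and \eqref{eq:s},
$\nu_jV_v\le f_v/s_j\le f_v/(L^2g(v))$. Lemma~\ref{lem:1}(ii) now gives
\[
y_2(t)\le\frac1L\int_0^b\sqrt{\frac{f_v(t)}{g(v)}}\,dv\;y_{\max}
\le\frac1L\Big(\int_0^bf_v(t)\,dv\int_0^b\frac{dv}{g(v)}\Big)^{1/2}y_{\max}
\le y_{\max},
\]
which proves (ii).

For (iii), define a weight and a storage function by
\[
\omega(v,z)=3\max\{\sqrt{vz},\,v^2/z\},\qquad
\Psi_t=\int_0^b\omega(v,h(e_t))\,V_v(t)\,dv .
\]
For every $z>0$ we have $\int_0^\infty dv/\omega(v,z)=1$ and
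$\int_0^z\omega(v,z)\,dv=2z^2$. Fix $t$, and write $H^-=h(e_t)$ and
$H=h(e_{t+1})$. By \eqref{eq:s}, the design used by any scale $v<H$ has level
at most $\gamma(t)$. The vector $y_1(t)$ is the integral of the outputs
$(C_1+D_1K_j)\xi_v(t)$. The Cauchy--Schwarz inequality with weight
$\omega(\cdot,H)$, followed by \eqref{eq:diss}, therefore gives
\begin{align*}
\|y_1(t)\|^2&\le\int_0^b\omega(v,H)\big(\rho V_v(t)-V_v(t+1)\big)dv
+2\gamma(t)^2\|\hat w(t)\|^2\\
&=\Psi_t-\Psi_{t+1}+J+2\gamma(t)^2\|\hat w(t)\|^2,
\end{align*}
where $J=\int_0^b\big(\rho\,\omega(v,H)-\omega(v,H^-)\big)V_v(t)\,dv$.

Suppose $H\le H^-$. We have $H\ge h(\rho e_t)\ge\rho H^-$, and
$z\,\omega(v,z)$ is nondecreasing in $z$. Hence
$\rho\,\omega(v,H)\le(H/H^-)\,\omega(v,H)\le\omega(v,H^-)$, so $J\le0$.

Suppose $H>H^-$. Almost everywhere,
$\partial_z\omega(v,z)\le\frac32\sqrt{v/z}\,\one\{v<z\}$. By \eqref{eq:f},
$V_v(t)\le2\gamma(t)^2/v$ for $v<H$. Hence
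\[
J\le\int_{H^-}^H\int_0^z\frac32\sqrt{\frac vz}\;\frac{2\gamma(t)^2}v\,dv\,dz
=6\gamma(t)^2(H-H^-)\le6\gamma(t)^2\|\hat w(t)\|^2,
\]
where the last step uses $H-H^-\le e_{t+1}-e_t\le\|\hat w(t)\|^2$.

In both cases $\|y_1(t)\|^2\le\Psi_t-\Psi_{t+1}+8\gamma(t)^2\|w(t)\|^2$. Summing
over time, with $\Psi_0=0$ and $\Psi_t\ge0$, proves (iii).
\end{proof}

\begin{remark}
Assumption (b) covers all disturbances of total energy at most $\su$. For
$\rho<1$ it also covers recurring bursts, and all persistent disturbances with
$\|w(t)\|^2\le(1-\rho)\su$. After a burst, its contribution to $E_\rho$ decays
geometrically, and the level in \eqref{eq:pers} comes down with it. By
Lemma~\ref{lem:1}(iii), every undiscounted design is also a discounted design
of the same level when $\rho$ is close to one. A nonzero initial state can be
treated as a disturbance at time $-1$.
\end{remark}

\section{Moving-Horizon Control}\label{sec:4}

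We now return to $\rho=1$ and redesign the gains online. A \emph{split}
consists of measurable functions $k_1,\dots,k_N:[0,\su]\to[0,1]$ with sum one,
shares $\lambda_j>0$ with $\sum_j\lambda_j\le1$, and vectors $x_j(0)$ with sum
$x(0)$. Since the controller decides how much of $\hat w$ each component
receives, it can give each component an energy forecast that is correct by
construction. External forecasts $\sigma_t$ are optional.

At time $0$, take a solution of $\PP(x_j(0),|k_j|_{\su}^2,\lambda_j)$ for each
$j$, with parameters $K_{j,0},P_{j,0},\gamma_{j,0}$. Fix a margin $\mu\ge0$ for
which these remain solutions in the sense of Lemma~\ref{lem:1}(iii). Every small
enough $\mu>0$ qualifies. Put $e_0=0$, $\bar e_0=\su$ and $\Delta_{j,0}=0$. Then
repeat the following steps for $t=0,1,\dots$
\begin{enumerate}
\item If $t\ge1$, put $\sigma_{j,t}=\int_{e_t}^{\bar e_t}k_j^2$. For each $j$,
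solve $\PP(x_j(t),\sigma_{j,t},\lambda_j)$ with margin $\mu$ and with the convex
dissipation constraint of \cite{chen2006,lkc},
\begin{equation}\label{eq:ledger}
\Delta_{j,t}:=\Delta_{j,t-1}+x_j(t)^\top(P_{j,t-1}-Q^{-1})x_j(t)\ge0 .
\end{equation}
Any solution of level $\gamma_{j,t}\le\gamma_{j,t-1}$ may be used. Denote its
matrices by $K_{j,t}$ and $P_{j,t}$.
\item Apply $u(t)=\sum_ju_j(t)$, where $u_j(t)=K_{j,t}x_j(t)$.
\item Measure $x(t+1)$, put $e_{t+1}=e_t+\|\hat w(t)\|^2$, and update
\eqref{eq:comp} with
\begin{equation}\label{eq:wj}
w_j(t)=\Big(\frac1{e_{t+1}-e_t}\int_{e_t}^{e_{t+1}}k_j\Big)\hat w(t),
\end{equation}
or with $w_j(t)=0$ if $\hat w(t)=0$.
\item Put $\bar e_{t+1}=\min\{\bar e_t,\,e_{t+1}+\sigma_{t+1}\}$ if an external
forecast $\sigma_{t+1}$ is supplied, and $\bar e_{t+1}=\bar e_t$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:3}
Suppose that Assumption~\ref{as:1} holds, that $\sum_t\|w(t)\|^2\le\su$, and that
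every supplied forecast satisfies $\sigma_t\ge\sum_{i\ge t}\|w(i)\|^2$. Then the
solution used by a component at time $t$ is a solution of its problem at time
$t+1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:2}, $e_{t+1}\le\su$, and $e_{t+1}\le e_i+\sigma_i$ for every
forecast supplied at a time $i\le t+1$. Hence
$e_t\le e_{t+1}\le\bar e_{t+1}\le\bar e_t$. The Cauchy--Schwarz inequality in
\eqref{eq:wj} gives
\begin{equation}\label{eq:energy}
\|w_j(t)\|^2\le\int_{e_t}^{e_{t+1}}k_j^2\le\sigma_{j,t}-\sigma_{j,t+1},
\end{equation}
where $\sigma_{j,0}=|k_j|_{\su}^2$. Together with \eqref{eq:diss}, this yields
\[
x_j(t+1)^\top P_{j,t}x_j(t+1)+\gamma_{j,t}^2\sigma_{j,t+1}
\le x_j(t)^\top P_{j,t}x_j(t)+\gamma_{j,t}^2\sigma_{j,t}.
\]
So \eqref{eq:budget} still holds. Reusing the solution gives
$\Delta_{j,t+1}=\Delta_{j,t}\ge0$, and the other constraints do not depend on
time.
\end{proof}

We can now state the main result.

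\begin{theorem}\label{thm:2}
Suppose
\begin{enumerate}
\item[(a)] Assumption~\ref{as:1} holds;
\item[(b)] $\sum_t\|w(t)\|^2\le\su$, and the external forecasts, if there are
any, are valid upper bounds on the remaining energy;
\item[(c)] each initial problem $\PP(x_j(0),|k_j|_{\su}^2,\lambda_j)$ has a
solution.
\end{enumerate}
Then the moving-horizon controller has the following properties:
\begin{enumerate}
\item[(i)] Step 1 is feasible at all times, with nonincreasing levels.
\item[(ii)] The constraints \eqref{eq:con} hold.
\item[(iii)] If $\mu>0$, then $\sum_t\|x(t)\|^2<\infty$, and so $x(t)\to0$.
\item[(iv)] For all $t$,
\begin{equation}\label{eq:main}
\|y_1\|_t\le\sum_j\Big(x_j(0)^\top P_{j,0}\,x_j(0)
+\gamma_{j,0}^2\,|k_j|_{E(t)}^2\Big)^{1/2}.
\end{equation}
\end{enumerate}
Furthermore, suppose (a) and (b) hold. In each of the following cases, a split
and initial solutions can be chosen, independently of $w$, so that (c) and the
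stated bound hold.
\begin{enumerate}
\item[(v)] Let $\PP(x(0),\su,1)$ have a solution with matrix $P_0$ and level
$\gamma_0$. Let $0<\sd\le\su$, let $\epsilon>0$ be small enough (depending only
on this solution), and put
\[
c_\epsilon=4^{\lceil2/\epsilon\rceil}\epsilon^{-2}
\big(1+\lceil\log_4(\su/\sd)\rceil\big)^2,\qquad
S_t=c_\epsilon\max\{E(t),\sd\}.
\]
Then, for all $t$,
\begin{equation}\label{eq:dom}
\|y_1\|_t\le\sqrt{x(0)^\top P_0\,x(0)}+\|w\|_t\cdot
\begin{cases}\min\{\gamma_0,\,(1+\epsilon)\Gamma(S_t)\},&S_t\le\su,\\
\gamma_0,&S_t>\su.\end{cases}
\end{equation}
\item[(vi)] Let $x(0)=0$, $0<4\sd\le\su$, $c>L^2$ and $\Gamma(c\su/2)<\infty$.
Then, for all $t$,
\begin{equation}\label{eq:sharp}
\|y_1\|_t\le\frac\pi2\,
\Gamma\big(c\min\{\max\{E(t),\sd\},\,\su/2\}\big)\,\|w\|_t .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:3} by induction. By \eqref{eq:budget} and
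Lemma~\ref{lem:1}(ii), $y_{2,j}(t)\le\lambda_jy_{\max}$. Summing over $j$ proves
(ii).

Next, sum \eqref{eq:diss} for component $j$ over the times $0,\dots,t$. The
quadratic terms add up to
$x_j(0)^\top P_{j,0}x_j(0)-\Delta_{j,t}-x_j(t+1)^\top P_{j,t}x_j(t+1)$. By
\eqref{eq:energy} and $e_{t+1}\le E(t)$, we have $\|w_j\|_t\le|k_j|_{E(t)}$.
Using \eqref{eq:ledger} and (i), we obtain
\[
\|y_{1,j}\|_t^2+\mu\|x_j\|_t^2\le x_j(0)^\top P_{j,0}\,x_j(0)
+\gamma_{j,0}^2|k_j|_{E(t)}^2 .
\]
The right side is bounded in $t$. The triangle inequality gives (iii) and (iv).

\emph{Part (v).} In the given solution, replace $(\eta,\beta)$ by
$(\eta+\beta/2,\beta/2)$. This keeps $P_0$, lowers the level to some
$\gamma'<\gamma_0$, and makes \eqref{eq:budget} strict. Take $\epsilon\in(0,1)$
so small that $(1+\epsilon)\gamma'\le\gamma_0$ and that \eqref{eq:budget} holds
with $\nu/(1-\epsilon)^2$ in place of $\nu$. We then have a solution of
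$\PP(x(0),\su,1-\epsilon)$ with matrix $P_0$ and level $\gamma'$.

Let $D=\lceil2/\epsilon\rceil$, $M=1+\lceil\log_4(\su/\sd)\rceil$ and
$z_i=4^{i-1}\sd$ for $i\ge1$. The bands $\mathcal B_1=[0,z_1]$ and
$\mathcal B_i=(z_{i-1},z_i]$, $2\le i\le M$, cover $[0,\su]$. For
$1\le j\le M+D-1$, let $k_j$ equal $1/D$ on the bands $\mathcal B_i$ with
$i\le j\le i+D-1$, and zero elsewhere. These functions sum to one. Put
\[
\lambda_j=\frac\epsilon{MD},\qquad s_j=\frac{M^2z_j}{\epsilon^2}.
\]
Since $M+D-1\le MD$, these shares sum to at most $\epsilon$. Also,
$|k_j|_{\su}^2\le z_j/D^2=\lambda_j^2s_j$.

Let $E\in\mathcal B_i$ with $E\le\su$. Only the $k_j$ with $j\le i+D-1$ can be
nonzero on $[0,E]$. For these $j$ we have $z_j\le4^D\max\{E,\sd\}$, that is,
\begin{equation}\label{eq:active}
s_j\le c_\epsilon\max\{E,\sd\}.
\end{equation}
For $j<i$ we have $\sqrt{z_j}\le2^{j-i+1}\sqrt E$. Hence
\begin{equation}\label{eq:window}
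\sum_j|k_j|_E\le D\cdot\frac{\sqrt E}D+\sum_{j<i}\frac{\sqrt{z_j}}D
\le\Big(1+\frac2D\Big)\sqrt E\le(1+\epsilon)\sqrt E .
\end{equation}

Now merge all components with $s_j>\su$ into one by adding their functions; an
empty sum is the zero function. By the triangle inequality, \eqref{eq:window}
remains true. Give the merged component the share $1-\epsilon$, the initial
state $x(0)$ and the solution found above. This is allowed because its budget is
at most $\su$. Every other component starts at zero and has $s_j\le\su$. By
Lemma~\ref{lem:1}(iv), its initial problem has a solution of level at most
$\min\{\gamma',\Gamma(s_j)\}$, which we use. Thus (c) holds.

All initial levels are at most $\gamma'$, so \eqref{eq:main} and
\eqref{eq:window} give \eqref{eq:dom} with the coefficient
$(1+\epsilon)\gamma'\le\gamma_0$. If $S_t\le\su$, then \eqref{eq:active} shows
that the merged function vanishes on $[0,E(t)]$, and that every component with
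$|k_j|_{E(t)}>0$ has level at most $\Gamma(S_t)$. This gives the coefficient
$(1+\epsilon)\Gamma(S_t)$.

\emph{Part (vi).} Use the functions \eqref{eq:k} and the numbers $s_j$ of
Section~\ref{sec:3}, with $x_j(0)=0$ and $\lambda_j=L^{-1}\int_{I_j}dv/g(v)$.
The shares sum to one by \eqref{eq:id}. Minkowski's integral inequality,
\eqref{eq:id} and \eqref{eq:s} give
\[
|k_j|_{\su}\le\int_{I_j}\frac{\sqrt{g(v)}}{g(v)}\,dv\le\lambda_j\sqrt{s_j}.
\]
By Lemma~\ref{lem:1}(iv), (c) holds with $\gamma_{j,0}\le\Gamma(s_j)$. If
$|k_j|_E>0$, then $s_j\le c\max\{E,\sd\}$ by \eqref{eq:s}, and $s_j\le c\su/2$
always. In view of \eqref{eq:main}, it remains to show that
\begin{equation}\label{eq:pi}
\sum_j|k_j|_E\le\frac\pi2\sqrt E\qquad\text{for }0\le E\le\su .
\end{equation}

For $E\le a$ we have $k_1=1$ on $[0,E]$, and the sum equals $\sqrt E$. For
$E>a$, write $H=h(E)$ and $E=(1+\delta)H$, so that $0\le\delta\le1$. Then
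\[
T:=\int_E^{\su}h^{-2}=\frac{1-\delta}H\le\frac1a .
\]
We have $|\chi_v|_E^2=1/g(v)-T$ for $v<H$, and $|\chi_v|_E=0$ otherwise. The
function $\psi(z)=\sqrt{1/z-1}$ satisfies
$\int_0^1\psi=\int_0^1(1/\psi)=\pi/2$. In particular,
\[
\int_0^a\sqrt{1/g(v)-T}\,dv\le\sqrt{2a}<\frac\pi2\sqrt a
=\int_0^a\sqrt{1/v-1/a}\,dv\le\int_0^a\sqrt{1/v-T}\,dv .
\]
The inequalities of Minkowski and Cauchy--Schwarz now give
\begin{align*}
\sum_j|k_j|_E&\le\int_0^H\sqrt{1/v-T}\,dv=\sqrt H\int_0^1\sqrt{\psi^2+\delta}\\
&\le\sqrt H\Big(\int_0^1\psi\Big)^{1/2}
\Big(\int_0^1\Big(\psi+\frac\delta\psi\Big)\Big)^{1/2}=\frac\pi2\sqrt E .
\end{align*}
This proves \eqref{eq:pi}.
\end{proof}

\begin{remark}
Take $N=1$, $\lambda_1=1$, $\mu=0$ and $\nu=1/r_0$, with forecasts that satisfy
$\sigma_0=\su$ and $\sigma_{t+1}\le\sigma_t-\|w(t)\|^2$. Then
$\sigma_{1,t}=\sigma_t$, and the controller is that of \cite{lkc}. Parts (i),
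(ii) and (iv) become the feasibility, constraint and dissipation statements
that \cite[Theorem~2]{lkc} derives from initial feasibility. Convergence is
deduced there from $y_1\to0$ and detectability of $(C_1,\Ao)$. That step also
needs information on the input, so we use a margin $\mu>0$ instead. The margin
changes neither the hypotheses nor the bounds.
\end{remark}

\begin{remark}
Part (v) needs only the initial feasibility assumed in \cite{lkc} and keeps the
gain $\gamma_0$. The initial state enters \eqref{eq:dom} through a sum of norms
rather than a sum of squares. The factor $c_\epsilon$ grows exponentially in
$1/\epsilon$, but the proof allows other trade-offs. Any integer $D\ge1$, and
any $\epsilon\in(0,1)$ for which $\PP(x(0),\su,1-\epsilon)$ is feasible, give
the inflation $4^DM^2/\epsilon^2$ with all levels multiplied by $1+2/D$. Part
(vi) has the best possible inflation, but it needs feasibility beyond $\su$ and
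can be worse than \cite{lkc} for the largest disturbances.
\end{remark}

\section{Limits of Adaptation}\label{sec:5}

A \emph{profile} is a nondecreasing function $S:[0,\su]\to(0,\infty)$. A causal
controller chooses $u(t)$ as a function of $x(0),\dots,x(t)$. We say that it
\emph{attains $S$ with factor $\kappa$} if, for $x(0)=0$ and every disturbance
of energy at most $\su$, it satisfies \eqref{eq:con} and
\begin{equation}\label{eq:attain}
\|y_1\|_t\le\kappa\,\Gamma\big(S(E(t))\big)\,\|w\|_t\quad\text{for all }t .
\end{equation}
Let $\phi$ be the greatest convex function on $[0,\infty)$ that is at most $1/S$
on $[0,\su)$ and vanishes on $[\su,\infty)$. It is nonnegative and
nonincreasing. Define
\[
\LL(S)=\int_0^{\su}\sqrt{-\phi'(e)}\,de .
\]

The following lemma lets us check \eqref{eq:Pb} on the true model when the data
are accurate.

\begin{lemma}\label{lem:4}
Let $\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]=I$,
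$X^+=[\Ao\ \,\Bo]$ and $\Phi=\diag(\varepsilon^2I,-I)$, so that
Assumption~\ref{as:1} holds. Suppose $R\succ0$ and
$Q\succ\eta I+GR^{-1}G^\top$, where $G=\Ao Q+\Bo Y$. Then there are
$\alpha,\beta>0$ such that \eqref{eq:Pb} holds for all small enough
$\varepsilon\ge0$.
\end{lemma}

\begin{proof}
The matrix $T=\left[\begin{smallmatrix}I&X^+\\0&-I\end{smallmatrix}\right]$
satisfies $T^2=I$, so $T\Xi T^\top=\Phi$. Let $\Omega$ be the left side of
\eqref{eq:Pb}. Then \eqref{eq:Pb} is equivalent to
$T\Omega T^\top+\diag(-\alpha\varepsilon^2I,\alpha I)\succeq0$. The upper left
block of $T\Omega T^\top$ is $Q-(\eta+\beta)I-GR^{-1}G^\top$, which is positive
definite for small $\beta$. The inequality therefore holds strictly at
$\varepsilon=0$ for large $\alpha$, and then for small $\varepsilon$ by
continuity.
\end{proof}

\begin{theorem}\label{thm:3}
Let $S$ be a profile.
\begin{enumerate}
\item[(i)] If $\LL(S)<1$, there is a finite $\kappa$, depending only on $S$,
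with the following property. For every system and data that satisfy
Assumption~\ref{as:1} and $\Gamma(S(\su))<\infty$, the controller of
Section~\ref{sec:4}, with a suitable split and no external forecast, attains $S$
with factor $\kappa$.
\item[(ii)] If $\LL(S)>1$, then for every finite $\kappa>0$ there are a Schur
stable system with one scalar constraint, and data that satisfy
Assumption~\ref{as:1} and $\Gamma(S(\su))<\infty$, for which no causal
controller attains $S$ with factor $\kappa$. This includes controllers that know
$(\Ao,\Bo)$.
\item[(iii)] If $S(e)=c\max\{e,\sd\}$ and $0<4\sd\le\su$, then
$\LL(S)=L/\sqrt c$. Hence the threshold $L^2=(2+\ln(\su/4\sd))^2$ in
Theorem~\ref{thm:2}(vi) cannot be lowered, even if $\pi/2$ is replaced by a
larger constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=\su/(M+1)$ for an integer $M\ge1$.

\emph{Part (i).} Let $\phi_d$ be the lower convex hull of the points
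$(id,1/S(id))$, $0\le i\le M$, and $(\su,0)$, extended by zero to the right. It
is convex and nonincreasing, and $\phi\le\phi_d$. For $e<\su$, the interval
$[e,e+d]$ contains a grid point, so $\phi_d(e+d)\le1/S(e)$. By the definition of
$\phi$, this gives $\phi_d(\cdot+d)\le\phi$. Hence $\phi_d\to\phi$ on
$(0,\infty)$ as $d\to0$. By convexity, $\phi_d'\to\phi'$ almost everywhere. The
functions $\sqrt{-\phi_d'}$ have squared $L^2$ norm $1/S(0)$, so they are
uniformly integrable on $[0,\su]$. By Vitali's theorem their integrals tend to
$\LL(S)$. Fix $d$ with $\int_0^{\su}\sqrt{-\phi_d'}\le1$.

Let $0=a_1<\dots<a_{N+1}=\su$ be the vertices of $\phi_d$. Then
$\phi_d(a_j)=1/S(a_j)$ for $j\le N$. Write the slope on $[a_j,a_{j+1})$ as
$-1/h_j^2$, where $0=h_0<h_1<\dots<h_N$. Let $\tilde h$ equal $h_j$ on that
interval, and $h_N$ at $\su$. Put
\[
k_j(e)=\frac{h_j-h_{j-1}}{\tilde h(e)}\,\one\{e\ge a_j\},\qquad
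\lambda_j=(h_j-h_{j-1})\,\phi_d(a_j).
\]
The $k_j$ sum to one. Since $\phi_d(a_j)=\int_{a_j}^{\su}\tilde h^{-2}$, we have
\[
|k_j|_{\su}^2=\lambda_j^2S(a_j),\qquad
\sum_j\lambda_j=\int_0^{\su}\frac1{\tilde h}\le1 .
\]
By Lemma~\ref{lem:1}(iv), Theorem~\ref{thm:2} applies with $x_j(0)=0$ and
$\gamma_{j,0}\le\Gamma(S(a_j))$. If $|k_j|_E>0$, then $a_j<E$. Moreover
$\sum_j|k_j|_E\le\sqrt{NE}$, because $\sum_jk_j^2\le1$. So \eqref{eq:main} gives
\eqref{eq:attain} with $\kappa=\sqrt N$.

\emph{Part (ii).} We use a sequence of impulses that may stop at any time, as in
the lower bounds for one-way trading \cite{elyaniv}. The controller has to
cancel each impulse in case it is the last, and all the cancellations load the
same constraint.

Choose $M$ and $\vartheta\in(0,1)$ with
$\vartheta\int_d^{\su}\sqrt{-\phi'}>1$. For $1\le i\le M$, put
$\theta_i=\vartheta\sqrt{\phi(id)-\phi((i+1)d)}$. The Cauchy--Schwarz inequality
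on each grid interval, and telescoping, give
\begin{equation}\label{eq:theta}
\sqrt d\sum_{i=1}^M\theta_i>1,\qquad
S(jd)\sum_{i=j}^M\theta_i^2\le\vartheta^2\quad(1\le j\le M+1).
\end{equation}
The system has states $p,z\in\mathbb R^M$ and input $u\in\mathbb R^M$. For the
rest of this part, subscripts on signals denote entries. With $z_0=0$, it is
\begin{equation}\label{eq:hard}
\begin{aligned}
p_i(t+1)&=w_i(t),&\qquad y_{1,i}&=\Lambda_i(p_i-u_i),\\
z_i(t+1)&=z_{i-1}(t)+\delta^{-1}\theta_iu_i(t)+w_{M+i}(t),&y_2&=\delta z_M\le1 .
\end{aligned}
\end{equation}
Its state matrix is nilpotent.

We choose $\delta$ first. For $1\le j\le M+1$, let $r_0^j=0$ and
\[
r_i^j=2+(1+\delta)\big(r_{i-1}^j+(1+\delta)\delta^{-2}\theta_i^2\,\one\{i\ge j\}\big),
\qquad1\le i\le M .
\]
As $\delta\to0$, $\delta^2r_M^j\to\sum_{i\ge j}\theta_i^2$. By
\eqref{eq:theta}, we can fix $\delta>0$ such that $S(jd)\,\delta^2r_M^j\le1$ for
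all $j$. Fix also $\zeta>0$ with $(\sqrt d-\zeta)\sum_i\theta_i>1$. Starting
from $\gamma_1=1$, define in turn
\[
\Lambda_j=\frac{\kappa(\gamma_j+\tau)\sqrt{\su}}\zeta,\qquad
\gamma_{j+1}=\frac{1+\delta}{\sqrt\delta}\max_{i\le j}\Lambda_i,
\qquad1\le j\le M .
\]

We claim that, for the data of Lemma~\ref{lem:4} with small $\varepsilon>0$,
\begin{equation}\label{eq:claim}
\Gamma(S(jd))\le\gamma_j+\tau,\qquad1\le j\le M+1 .
\end{equation}
Fix $j$. Let $K$ be the gain $u_i=p_i\one\{i\ge j\}$, and put
\[
\eta=\gamma_j^{-2},\qquad Q=\eta\diag\big((1+\delta)I,r_1^j,\dots,r_M^j\big),
\qquad Y=KQ,\qquad\nu=\eta\,\delta^2r_M^j .
\]
The matrix $R$ is diagonal. It differs from $Q$ only in the entries for $p_i$
with $i<j$, which are multiplied by
$1-\eta(1+\delta)\Lambda_i^2\ge1/(1+\delta)$. Hence $R\succeq Q/(1+\delta)$.
With $A_c=\Ao+\Bo K$, it follows that
$GR^{-1}G^\top\preceq(1+\delta)A_cQA_c^\top$. The rows of $A_c$ have disjoint
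supports, so the matrix on the right is diagonal. Its entries are $0$ for $p_i$
and $\eta(r_i^j-2)$ for $z_i$. Therefore $Q\succ\eta I+GR^{-1}G^\top$, and
Lemma~\ref{lem:4} gives \eqref{eq:Pb}. One $\varepsilon>0$ serves all of the
finitely many $j$. Condition \eqref{eq:Pd} with $\lambda=1$ holds by the choice
of $\nu$. Condition \eqref{eq:budget} with $x=0$ and $\sigma=S(jd)$ holds by the
choice of $\delta$. This proves \eqref{eq:claim}, and the case $j=M+1$ gives
$\Gamma(S(\su))<\infty$.

Suppose now that a causal controller attains $S$ with factor $\kappa$. Let $w$
have the entries $w_j(j-1)=\sqrt d$ for $1\le j\le M$, and be zero otherwise.
Its energy is $Md<\su$. By causality, $u(j)$ does not change if $w$ is set to
zero from time $j$ on. For that truncated disturbance, $E(j)=jd$ and
$p_j(j)=\sqrt d$. So \eqref{eq:attain} at time $j$ and \eqref{eq:claim} give
\[
\Lambda_j\,|\sqrt d-u_j(j)|\le\kappa(\gamma_j+\tau)\sqrt{jd}\le\Lambda_j\zeta .
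\]
Thus $u_j(j)\ge\sqrt d-\zeta$ for every $j$ under $w$ itself. By
\eqref{eq:hard},
\[
y_2(M+1)=\sum_{j=1}^M\theta_ju_j(j)\ge(\sqrt d-\zeta)\sum_{j=1}^M\theta_j>1,
\]
which contradicts \eqref{eq:con}.

\emph{Part (iii).} The function $e\mapsto c^{-1}\int_e^{\su}h^{-2}$ is convex
on $[0,\su]$. It equals $1/S$ at $0$ and on $[a,b]$, and it vanishes at $\su$.
On $[0,a]$ and $[b,\su]$ it is affine and tangent to $1/(ce)$. It is therefore a
minorant of $1/S$, and no convex minorant that vanishes at $\su$ can exceed it.
So it equals $\phi$, and $\LL(S)=c^{-1/2}\int_0^{\su}de/h(e)=L/\sqrt c$ by
\eqref{eq:id}. Since \eqref{eq:sharp} implies \eqref{eq:attain}, the last
assertion follows from (ii).
\end{proof}

\begin{remark}
A constant profile $S=s$ has $\LL(S)=\sqrt{\su/s}$. The guarantee of \cite{lkc}
is the constant profile $s=\su$, which is one point on the boundary $\LL=1$.
Theorem~\ref{thm:3} decides every profile off that boundary. The dimension of
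the system in (ii) depends on $S$, so a particular system may allow a smaller
inflation.
\end{remark}

\begin{remark}
The threshold does not come from conservatism in \eqref{eq:P}. Suppose the model
is known, and let $\Gamma^\star(s)$ be $\tau$ plus the infimal gain from rest
over all causal controllers, where both the gain bound and \eqref{eq:con} are
required for disturbances of energy at most $s$. The scaled component
$x_j/\lambda_j$ is then a trajectory of the true system, driven by
$w_j/\lambda_j$, and it can be run by any such controller with
$s\ge|k_j|_{\su}^2/\lambda_j^2$. The same splits thus give \eqref{eq:con},
\eqref{eq:sharp} and Theorem~\ref{thm:3}(i) with $\Gamma^\star$ in place of
$\Gamma$. Since $\Gamma^\star\le\Gamma$, Theorem~\ref{thm:3}(ii) also holds for
$\Gamma^\star$.
\end{remark}

\section{Numerical Example}\label{sec:6}

The bounds can be evaluated by hand for the integrator
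\[
x(t+1)=x(t)+u(t)+w(t),\qquad y_1=x,\qquad y_2=u\le1 .
\]
We use the data of Lemma~\ref{lem:4} with $\varepsilon=0$, and take
$\su=10^6$ and $\sd=\tau=1$. For $K=-k$, the constraints of $\PP(0,s,1)$ reduce
to
\[
0<Q<1,\qquad sk^2Q\le\eta<Q-\frac{(1-k)^2Q}{1-Q}=k^2-\frac{(Q-k)^2}{1-Q}.
\]
They imply $\eta<2kQ$ and $\eta<k^2$, so $0<k<2/s$ and $\gamma>s/2$. For
$s\ge1$, the choice $Q=k$ and $\eta=sk^3$ with $k\uparrow1/s$ gives levels that
tend to $s$. Hence $s/2\le\Gamma(s)-1\le s$ for $s\ge1$.

Consider disturbances of energy at most one. Run the controller of \cite{lkc}
with the forecast $\sigma_{t+1}=\sigma_t-\|w(t)\|^2$, $\sigma_0=\su$, which is
the rule used in its own example. Every gain it selects has
$0<k<2/(\su-1)$, and every level exceeds $4.99\times10^5$. This reflects the
actual behavior: for a long constant disturbance of unit energy, the ratio
$\|y_1\|_t/\|w\|_t$ at its end also exceeds $4.99\times10^5$.

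Now take two components, with $k_1=\one_{[0,1]}$, $k_2=1-k_1$, $\lambda_1=0.1$
and $\lambda_2=0.9$. By Theorem~\ref{thm:2}, the constraint holds for all
energies up to $10^6$. By \eqref{eq:main}, the gain is at most $101$ for
energies up to one, and at most $1.24\times10^6$ over the whole range. The bound
for small disturbances improves by a factor above $4900$, while the design
budget for large ones grows by less than $24\%$.

To cover the intermediate energies as well, we use Theorem~\ref{thm:2}(vi). Here
$L^2\approx208.2$, and $c=420$ requires $N=19$ components. The gain is then at
most $662\max\{E,1\}$ for every $E\le10^6$. This is below every level selected
by \cite{lkc} when $E\le750$, and above them for the largest disturbances.

\section{Conclusions}\label{sec:7}

Given only an overall energy bound, a data-driven $\Hinf$ predictive controller
can satisfy hard constraints and still attenuate each disturbance at a level
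set by its realized energy. From rest, and up to a constant factor in the gain,
the worst-case price of not knowing that energy is an inflation by
$(2+\ln(\su/4\sd))^2$, provided the inflated designs are feasible. With
discounted designs, the same inflation suffices for persistent disturbances. We
have not shown that the gain constants $\pi/2$ and $8$ are optimal, and the best
inflation for a fixed state dimension remains open.

\end{document}
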